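# Well-Posedness of the Probability-Flow ODE in Infinite-Dimensional Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-flow ODE (PF-ODE) of an infinite-dimensional diffusion model is known to have the correct Fokker–Planck–Kolmogorov equation. Existing constructions of its flow assume a Lipschitz velocity, or assume uniqueness outright. For the standard noising SDEs and a class of semilinear ones, and for *every* data distribution on a separable Hilbert space, we prove that the PF-ODE has exactly one solution law with the marginals of the SDE. Forward from any positive time, this solution is a deterministic flow. In the sampling direction, we prove determinism for the standard SDEs under an integrated bound on the posterior covariance, and we construct compactly supported data for which determinism fails.

## 1 Introduction

Diffusion models are often sampled with the **probability-flow ODE** (PF-ODE; Song et al., 2021), a deterministic equation designed to reproduce the marginals of the noising SDE. For functional data, these models are formulated on a Hilbert space (Lim et al., 2023; Pidstrigach et al., 2024). Na et al. (2025, Theorem 3.1) derived the PF-ODE in that setting and showed that the marginals of the SDE satisfy its Fokker–Planck–Kolmogorov equation. Their theorem presupposes that the logarithmic gradient and a solution of the ODE exist. It does not show that a solution is unique or has those marginals.

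Later work supplies these conclusions conditionally. For general interpolations, Zhang and Scott (2025) obtain a random solution from the superposition principle. They prove that the flow preserves marginals, assuming that the initial value problem is uniquely solvable with a continuous solution map. Shikhman (2026) constructs the flow for globally Lipschitz velocities, and proves convergence of discretized flows under a Lipschitz bound that is uniform in the resolution. In $\mathbf R^n$, Cont (2026) treats Sobolev and BV scores and exhibits an obstruction at time zero. Chewi et al. (2026) show that the noise-to-data map of Kim and Milman (2012) exists for every target on $\mathbf R^n$ with finite second moment.

To our knowledge, uniqueness for general data in infinite dimensions has remained open. Infinite-dimensional DiPerna–Lions theory (Ambrosio and Figalli, 2009; Ambrosio and Trevisan, 2014; Da Prato et al., 2014) requires densities with respect to a fixed reference measure. Here the marginals at different times can be mutually singular, even when the data consist of one point.

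**Contributions.**

- We prove existence, uniqueness in law, and forward determinism of the PF-ODE with **no assumption on the data** (Theorem 3.1). This covers the VP, VE and sub-VP SDEs, and also SDEs with nonlinear drift and operator-valued noise.
- For the standard SDEs, we characterize when finite-resolution samplers with a common seed converge, and give a sufficient condition (Theorem 3.2). It holds for all data of finite relative entropy with respect to a log-concave measure (Proposition 4.1).
- We show that sampling does require a condition. For some compactly supported data, **no deterministic PF-ODE sampler has the correct marginals** (Theorem 3.3).

## 2 Preliminaries

### 2.1 Probability-flow ODE in $\mathbf R^n$

Let $X_t=X_0+W_t$ in $\mathbf R^n$, where $X_0$ is arbitrary and $W$ is an independent Brownian motion. Write $p_t$ for the density of $X_t$. The PF-ODE has velocity $v_t=-\frac12\nabla\log p_t$, and Tweedie's formulas give

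$$
v_t(y)=\frac{\mathbb E[W_t\mid X_t=y]}{2t},\qquad Dv_t(y)=\frac{I}{2t}-\frac{\operatorname{Cov}(X_0\mid X_t=y)}{2t^2}.\tag{1}
$$

For $t>0$ this field generates a flow of diffeomorphisms (Appendix A). The bound $Dv_t\preceq I/(2t)$ is dimension-free, but in the limit it refers to the Cameron–Martin norm. Two solutions in a function space may be infinitely far apart in that norm, so Grönwall's inequality does not compare them.

### 2.2 Infinite-dimensional analysis

Let $(\mathcal H,\|\cdot\|)$ be an infinite-dimensional real separable Hilbert space. Let $Q$ be an injective trace-class covariance operator with orthonormal eigenbasis $(\varphi_i)$ and eigenvalues $(\lambda_i)$, and let $W$ be a $Q$-Wiener process.

**Coordinates.** Put $e_i=\sqrt{\lambda_i}\varphi_i$ and write $x=\sum_i x_ie_i$. The coordinates of $W$ are independent standard Brownian motions. The Cameron–Martin space $\mathcal H_Q$ becomes $\ell^2$, with inner product $h\cdot k$ and norm $|h|$. We identify $\mathbf R^n$ with the span of $e_1,\dots,e_n$ and denote the projection onto it by $\pi_n$.

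**Weak formulation.** A weakly continuous curve of probability measures $(\nu_t)$ solves the *continuity equation* for a field $w$ if, for all $n$ and $f\in C_b^\infty(\mathbf R^n)$,

$$
\int f\circ\pi_n\,d(\nu_t-\nu_s)=\int_s^t\!\!\int\nabla f(\pi_nx)\cdot\pi_nw_r(x)\,\nu_r(dx)\,dr .
$$

**Logarithmic gradient.** For $k\in\mathcal H_Q$, the Fomin derivative $\rho^\mu_k$ is defined by $\int\partial_k\phi\,d\mu=-\int\phi\,\rho_k^\mu\,d\mu$ for $\phi\in C_b^1(\mathcal H)$. For a bounded self-adjoint operator $A$ on $\mathcal H_Q$, we set

$$
\rho^\mu=\sum_i\rho^\mu_{e_i}e_i,\qquad A\rho^\mu=\sum_i\rho^\mu_{Ae_i}e_i,
$$

whenever the series converge in $L^2(\mu;\mathcal H)$.

## 3 Probability Flows in Function Spaces

The noising process is

$$
dX_t=B(t,X_t)\,dt+G(t)\,dW_t,\qquad X_0\sim\mathbf P_0,\qquad \mu_t=\operatorname{Law}(X_t),
$$

with $X_0$ independent of $W$. We allow two classes of coefficients on $[0,T]$. Let $\mathscr A$ be the Banach algebra of bounded operators on $\mathcal H$ that restrict to bounded operators on $\mathcal H_Q$.

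- **(S)** $B(t,x)=b(t)x$ and $G(t)=g(t)I$, where $b,g$ are continuous real functions and $g>0$ on $(0,T]$.
- **(N)** $B(t,x)=L(t)x+F(t,x)$, with $L\in C([0,T];\mathscr A)$. The map $F:[0,T]\times\mathcal H\to\mathcal H_Q$ and its first two Fréchet derivatives in $x$ are bounded and continuous. Also, $G\in C^1([0,T];\mathscr A)$, and each $G(t)$ is invertible on $\mathcal H_Q$.

Class (S) contains the VP, VE and sub-VP SDEs. Put $A(t)=G(t)G(t)^*$, with the adjoint taken in $\mathcal H_Q$. The PF-ODE of Na et al. (2025) is

$$
\dot Y_t=v_t(Y_t),\qquad v_t=B(t,\cdot)-\tfrac12A(t)\rho^{\mu_t}.\tag{2}
$$

A *solution* is a process whose paths almost surely satisfy (2) in Bochner integral form. Since $v_t$ is only defined $\mu_t$-almost everywhere, the marginals of a solution must be restricted. Following DiPerna–Lions theory, we call a solution **regular** if $\operatorname{Law}(Y_t)\le C\mu_t$ for some $C$ and all $t$. We call it **exact** if $\operatorname{Law}(Y_t)=\mu_t$ for all $t$. Neither notion depends on the version of $v$.

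> *Does (2) determine its solution when nothing is known about the data?*

Our main theorem, proved in Appendix B, says that it does.

**Theorem 3.1.** *Assume (S) or (N), and let $\mathbf P_0$ be any Borel probability measure on $\mathcal H$.*

*(a) For every $t>0$, both $\rho^{\mu_t}$ and $A(t)\rho^{\mu_t}$ exist in $L^2(\mu_t;\mathcal H)$.*

*(b) There is an exact solution on $[0,T]$. On any closed subinterval, all exact solutions have the same law.*

*(c) For $0<s<t\le T$, there is a Borel map $\Phi_{s,t}$ with $(\Phi_{s,t})_\#\mu_s=\mu_t$ such that every regular solution on $[s,t]$ satisfies*

$$
Y_t=\Phi_{s,t}(Y_s)\quad\text{almost surely.}
$$

*In particular, a regular solution with $Y_s\sim\mu_s$ is exact.*

*(d) Under (S), let $\Phi^n_{s,t}$ be the flow of the classical PF-ODE for $\pi_nX$. Then $\Phi^n_{s,t}\circ\pi_n\to\Phi_{s,t}$ in $\mu_s$-probability, in the norm of $\mathcal H$.*

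The restriction $s>0$ in (c) is necessary. For $X_t=W_t$, the exact solution is $Y_t=\sqrt t\,Z$ with $Z\sim\mathcal N(0,Q)$.

The proof uses the covariance term in (1) twice. This term contracts the truncated flow, and it also bounds the variance of the truncation error. Together these facts bound the error along a transported gradient, uniformly in $n$. The error then tends to zero weakly, which is enough.

Sampling runs (2) backward. Assume (S) for the rest of this section, and let $Y$ be an exact solution on $[0,T]$. Define the $n$-mode sampler and the size of the posterior covariance by

$$
\Psi^n_s=(\Phi^n_{s,T})^{-1}\circ\pi_n,\qquad \kappa_n(r)=\big\|\operatorname{Cov}\big(\pi_nX_0\mid\pi_n(X_0+W_r)\big)\big\|_{\rm op}.
$$

The covariance matrix is taken in the coordinates $x_i$.

**Theorem 3.2.** *Assume (S).*

*(a) For $0<s<T$, the pair $(\Psi^n_s(Y_T),Y_T)$ converges in law to $(Y_s,Y_T)$. If $Y_s$ is a Borel function of $Y_T$, then $\Psi^n_s(Y_T)\to Y_s$ in probability. Otherwise, no subsequence of $\Psi^n_s(Y_T)$ converges in probability.*

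*(b) Suppose that*

$$
\liminf_{n\to\infty}\int_s^t\mathbb E\,\kappa_n(r)^{3/2}\,dr<\infty\qquad\text{for all }0<s<t<\infty.\tag{3}
$$

*Then the whole path $Y$ is a Borel function of $Y_T$. In particular, $Y_0=\Psi(Y_T)$ for a Borel map $\Psi$ with $\Psi_\#\mu_T=\mathbf P_0$.*

Both alternatives in (a) occur.

**Theorem 3.3.** *Assume (S), and fix $t_*\in(0,T]$ and $\delta\in(0,\frac12)$. There are disjoint compact sets $K_+,K_-\subset\mathcal H$ and a data law with $\mathbf P_0(K_\pm)=\frac12$ such that*

$$
\mathbf P\big(Y_0\in K_{\chi(Y_T)}\big)\le\tfrac12+\delta\qquad\text{for every Borel }\chi:\mathcal H\to\{+,-\},
$$

*and no $Y_s$ with $s<t_*$ is a Borel function of $Y_T$. Moreover, Theorem 3.2(b) is false if the exponent $3/2$ is replaced by $1$.*

These theorems are proved in Appendices C and D.

## 4 Examples

### 4.1 Log-concave data and their perturbations

**Setting.** Call a probability measure $\nu$ on $\mathcal H$ log-concave if every $(\pi_n)_\#\nu$ is log-concave. All Gaussian measures qualify, however their covariance is related to $Q$.

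**Proposition 4.1.** *Suppose that for each $s>0$ there is a log-concave $\nu$ with*

$$
\mathrm{KL}\big(\mathbf P_0*\mathcal N(0,sQ)\,\big\|\,\nu*\mathcal N(0,sQ)\big)<\infty.
$$

*Then (3) holds.*

**Discussions.** By data processing, the hypothesis holds whenever $\mathrm{KL}(\mathbf P_0\|\nu)<\infty$ for a log-concave $\nu$. The density need not be continuous or positive.

It also holds if $X_0=U+U'$, where $U$ is log-concave and $\mathbb E|U'|^2<\infty$, with arbitrary dependence between the two. Indeed, joint convexity of relative entropy and the Cameron–Martin formula give the bound $\mathbb E|U'|^2/(2s)$. For all these data, the PF-ODE defines a deterministic sampler.

### 4.2 Data for which the sampler branches

**Setting.** Take $X_t=X_0+W_t$. For a small $c>0$, put

$$
w_i=\frac{c}{(i+1)\log^2(i+1)}<1,\qquad \omega_i=\Big(\frac{1+t_*}{t_*}\log\frac1{w_i}\Big)^{1/2},
$$

and define the product measures

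$$
\nu^\pm=\bigotimes_{i\ge1}\big(1\pm\sin(\omega_ix_i)\big)\,\mathcal N(0,1)(dx_i).\tag{4}
$$

Each coordinate has second moment one, so both measures live on $\mathcal H$. The data law in Theorem 3.3 is their equal mixture, after each is conditioned on a large compact set.

**Discussions.** The two noised components are mutually singular before time $t_*$ and nearly equal at time $t_*$. A backward trajectory must therefore select a component at $t_*$, although its position says almost nothing about which one. This happens at a positive noise level, and it cannot happen under (S) in $\mathbf R^n$. Thus the deterministic noise-to-data flows of Zhang and Scott (2025) and Shikhman (2026) can fail to exist once their hypotheses are dropped, even for compactly supported data and independent Gaussian noise.

## 5 Conclusion and Future Work

Under (S) or (N), the function-space PF-ODE has a unique exact solution law for every data distribution, and it is a deterministic flow forward from positive times. Determinism in the sampling direction is a separate property, which depends on the data.

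We do not know whether the exponent in (3) can be lowered to a value in $(1,3/2)$. We have not treated the merely measurable coefficients allowed in the statement of Na et al. (2025). Our results also use the true score and the true terminal law $\mu_T$. Rates in $n$, and the effects of learned scores and approximate initialization, remain to be studied.

---

# Appendix

## Table of notations

| Symbol | Description |
|---|---|
| $\mathfrak m$ | The measure $dr\,\mu_r(dx)$ on the time interval in use |
| $P_\tau$ | Heat semigroup $e^{\tau\Delta/2}$ on $\mathbf R^n$ |
| $Dv$ | Jacobian matrix, $(Dv)_{ij}=\partial_jv_i$ |
| $\mathbb E^y,\operatorname{Var}^y,\operatorname{Cov}^y$ | Conditional moments given that the truncated state equals $y$ |
| $C$ | A constant independent of the truncation level $n$ |
| $c_n,C_n$ | Positive constants that may depend on $n$ |

## A Mathematical Preliminaries

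### A.1 Continuity equations

**Theorem A.1** (Ambrosio and Trevisan, 2014, Theorem 7.1). *Let $(\nu_r)_{r\in[s,t]}$ solve the continuity equation for a Borel field $w$ on $\mathcal H$, with $\int_s^t\int\|w_r\|\,d\nu_r\,dr<\infty$. Then $\dot Y_r=w_r(Y_r)$ has a solution with $\operatorname{Law}(Y_r)=\nu_r$ for all $r$.*

The cited theorem gives coordinatewise solutions in $\mathbf R^\infty$. These are solutions in $\mathcal H$, because $Y_s\in\mathcal H$ and $\int\|w_r(Y_r)\|\,dr<\infty$ almost surely. See also Zhang and Scott (2025).

**Theorem A.2** (Cauchy–Lipschitz; Ambrosio et al., 2008, Proposition 8.1.8). *Let $w$ and $Dw$ be continuous on $[s,t]\times\mathbf R^n$, with $w$ of at most linear growth. Then $w$ generates a flow of diffeomorphisms that is $C^1$ in all variables. This flow transports every solution $(\nu_r)$ of the continuity equation with $\int\!\int|w_r|\,d\nu_r\,dr<\infty$.*

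### A.2 Heat flow in $\mathbf R^n$

In the setting of Section 2.1, locally uniformly in $t>0$,

$$
\mathbb E\big[e^{|W_t|^2/(2t)}\mid X_t=y\big]=(2\pi t)^{-n/2}/p_t(y)\le C_ne^{C_n|y|^2}.
$$

By Jensen's inequality, $v_t$ grows at most linearly, and all conditional moments of $W_t$ grow polynomially. Hence all derivatives of $v_t$ grow polynomially, and Theorem A.2 applies.

If $q_t$ is the heat flow of any probability measure, then

$$
\partial_t\nabla\log q_t=\tfrac12\Delta\nabla\log q_t+\nabla^2\log q_t\,\nabla\log q_t.\tag{5}
$$

Run backward in time, $X$ is a diffusion with drift $\nabla\log p_t$, driven by a Brownian motion $\bar W$ (Anderson, 1982). Along it, $q/p$ is a positive martingale, and $\log(p/q)$ has drift $\frac12|\nabla\log(p/q)|^2$. Localization and Jensen's inequality give the de Bruijn bound

$$
\int_s^\infty\!\!\int|\nabla\log(p_r/q_r)|^2\,p_r\,dy\,dr\le2\,\mathrm{KL}(p_s\|q_s).\tag{6}
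$$

### A.3 Normal forms

Under (S), put $\alpha(t)=\exp\int_0^tb$ and $\tau(t)=\int_0^tg^2/\alpha^2$. Then $X_t/\alpha(t)=X_0+\tilde W_{\tau(t)}$ for a $Q$-Wiener process $\tilde W$. The logarithmic gradients satisfy $\tilde\rho(x/\alpha)=\alpha\rho(x)$. Hence the substitution $\tilde Y_{\tau(t)}=Y_t/\alpha(t)$ turns (2) and its truncations into those for $X_0+\tilde W$. **Under (S), we may assume $X_t=X_0+W_t$.**

Under (N), solve $\dot U=LU$, $U(0)=I$, in $\mathscr A$. The process $U^{-1}X$ satisfies (N) with

$$
\tilde L=0,\qquad \tilde F(t,x)=U^{-1}F(t,Ux),\qquad \tilde G=U^{-1}G.
$$

Its Fomin derivatives satisfy $\tilde\rho_k(U^{-1}x)=\rho_{Uk}(x)$. Let $\top$ denote the adjoint in $\mathcal H$. The identities $\langle\xi,A\rho\rangle_{\mathcal H}=\rho_{AQ\xi}$ and $(U^{-1})^*Q=Q(U^{-1})^\top$ give $\tilde A\tilde\rho(U^{-1}x)=U^{-1}A\rho(x)$. Thus $\tilde Y=U^{-1}Y$ maps solutions of one PF-ODE to solutions of the other. **Under (N), we may assume $L=0$.**

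## B Proof of Theorem 3.1

We work in the normal forms, so $dX_t=F(t,X_t)\,dt+G(t)\,dW_t$, and (S) is the case $F=0$, $G=I$.

Testing against solutions of finite-dimensional transport equations is a classical method; see Bogachev et al. (2015), where the approximating drifts converge in norm. Projection of a field by conditional expectation appears in Ambrosio and Figalli (2009) and Shikhman (2026). The new ingredient is the Claim below, which removes the need for norm convergence. Two lemmas used along the way are proved at the end of the section.

**Lemma B.1.** *For $t\in(0,T]$ and $k\in\mathcal H_Q$, there are square-integrable random variables $S_k^t$, linear in $k$, and $\Gamma_k^t$ such that*

$$
\mathbb E\,\partial_k\phi(X_t)=-\mathbb E[\phi(X_t)S^t_k],\qquad \mathbb E\,\partial^2_k\phi(X_t)=\mathbb E\big[\phi(X_t)\big((S_k^t)^2+\Gamma_k^t\big)\big]\tag{7}
$$

*for $\phi\in C^1_b(\mathcal H)$ and $\phi\in C_b^2(\mathcal H)$, respectively. The variable $S_k^t$ is centered and sub-Gaussian with variance proxy $C|k|^2/t$. Moreover, $\Gamma_k^t\ge-\Theta_t|k|^2$, where $\Theta_t\ge0$ and*

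$$
\sup_{t\in[s,T]}\mathbb Ee^{a\Theta_t}<\infty\qquad\text{for all }a>0,\ s\in(0,T].
$$

*Both $S_k^t$ and $\Theta_t$ are $L^2$-continuous in $t$.*

*Proof of Theorem 3.1.*

**Step 1: Existence.** By (7), $\rho_k^{\mu_t}(X_t)=\mathbb E[S_k^t\mid X_t]$, with second moment at most $C|k|^2/t$. Since the $e_i$ are orthogonal in $\mathcal H$ and $\sum\|e_i\|^2=\operatorname{Tr}Q<\infty$, part (a) follows. Put

$$
V_t=F(t,X_t)-\tfrac12\sum_iS^t_{A(t)e_i}e_i.
$$

Then $v_t(X_t)=\mathbb E[V_t\mid X_t]$ and $\mathbb E\|V_t\|^2\le C/t$. Conditioning on the product space $[0,T]\times\Omega$ gives a jointly Borel version of $v$.

For $f\in C_b^\infty(\mathbf R^n)$, regarded as a function on $\mathcal H$, Itô's formula and (7) give

$$
\frac d{dt}\mathbb Ef(X_t)=\mathbb E\Big[\nabla f\cdot F+\tfrac12\sum_{i\le n}\partial_{Ae_i}\partial_if\Big]=\mathbb E[\nabla f(X_t)\cdot\pi_nV_t].\tag{8}
$$

This is the continuity equation found by Na et al. (2025). Since $t^{-1/2}$ is integrable, Theorem A.1 provides an exact solution on $[0,T]$.

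**Step 2: Truncation.** Fix $0<s<t\le T$; constants may now depend on $s$. Let $Z\sim\mathcal N(0,Q)$ be independent of everything else. Take $\sigma_n=0$ under (S) and $\sigma_n=1/n$ under (N). Define

$$
X_r^n=\pi_n(X_r+\sigma_nZ),\qquad \mathbb E^y=\mathbb E[\,\cdot\mid X_r^n=y],\qquad v_r^n(y)=\mathbb E^y[\pi_nV_r].
$$

The matrices $A_n=\pi_nA\pi_n$ satisfy $C^{-1}I\preceq A_n\preceq CI$ and $\|\dot A_n\|_{\rm op}\le C$.

**Lemma B.2.** *On $[s,t]$, the field $v^n$ generates a $C^1$ flow $\Phi^n_{r,r'}$ that carries $\operatorname{Law}(X_r^n)$ to $\operatorname{Law}(X^n_{r'})$. For all $h,y\in\mathbf R^n$,*

$$
h\cdot Dv_r^n(y)A_n(r)h+\operatorname{Var}^y(h\cdot\pi_nV_r)\le C(1+\mathbb E^y\Theta_r)|h|^2.\tag{9}
$$

Fix $i$ and let $f(x)=\tanh x_i$. For $n\ge i$, put $f_r^n=f\circ\Phi^n_{r,t}$, so that $\partial_rf^n_r+v_r^n\cdot\nabla f_r^n=0$.

Let $Y$ be *any* exact solution on $[s,t]$, independent of $Z$, and put $Y_r^n=\pi_n(Y_r+\sigma_nZ)$. The chain rule gives

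$$
f(Y_t^n)-f_s^n(Y_s^n)=\int_s^t\mathcal R_n(r,Y_r,Z)\,dr,\tag{10}
$$

where

$$
\mathcal R_n(r,x,z)=\nabla f_r^n(y)\cdot\big(\pi_nv_r(x)-v_r^n(y)\big),\qquad y=\pi_n(x+\sigma_nz).
$$

**Claim.** $\displaystyle\sup_n\int_s^t\mathbb E\,\mathcal R_n(r,Y_r,Z)^2\,dr<\infty.$

To prove it, follow a trajectory $y_r=\Phi^n_{s,r}(y_s)$ and set

$$
h_r=\nabla f_r^n(y_r),\qquad \mathcal E_r=h_r\cdot A_n(r)h_r.
$$

The variational equation gives $\dot h_r=-Dv_r^n(y_r)^{\mathsf T}h_r$. By (9),

$$
\dot{\mathcal E}_r=h_r\cdot\dot A_nh_r-2h_r\cdot Dv_r^nA_nh_r\ \ge\ 2\operatorname{Var}^{y_r}(h_r\cdot\pi_nV_r)-\ell_r\mathcal E_r,
$$

where $\ell_r=C(1+\mathbb E^{y_r}\Theta_r)\ge0$. Multiply by $\exp\int_s^r\ell\ge1$ and integrate. Since $\mathcal E_s\ge0$ and $\mathcal E_t\le C$,

$$
2\int_s^t\operatorname{Var}^{y_r}(h_r\cdot\pi_nV_r)\,dr\le C\exp\int_s^t\ell_r\,dr\le\frac C{t-s}\int_s^te^{T\ell_r}\,dr.
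$$

Now average over $y_s\sim\operatorname{Law}(X_s^n)$, so that $y_r\sim\operatorname{Law}(X_r^n)$. Conditional Jensen and Lemma B.1 bound the right-hand side uniformly in $n$. Therefore

$$
\int_s^t\mathbb E\Big[\Big(\nabla f_r^n(X_r^n)\cdot\big(\pi_nV_r-v_r^n(X_r^n)\big)\Big)^2\Big]dr\le C.
$$

The variable being squared has conditional expectation $\mathcal R_n(r,X_r,Z)$ given $(X_r,Z)$. As $(X_r,Z)$ and $(Y_r,Z)$ have the same law, the Claim follows.

**Step 3: The error vanishes weakly.** Put $\bar{\mathcal R}_n(r,x)=\mathbb E\,\mathcal R_n(r,x,Z)$. By the Claim, this sequence is bounded in $L^2(\mathfrak m)$. The definition of $v^n$ gives $\mathbb E[\mathcal R_n(r,Y_r,Z)\mid Y_r^n]=0$ for almost every $r$. Thus, for $\zeta\in C_c^\infty((s,t)\times\mathbf R^j)$ and $n\ge j$,

$$
\Big|\int\zeta\bar{\mathcal R}_n\,d\mathfrak m\Big|=\Big|\int_s^t\mathbb E\big[\big(\zeta(r,\pi_jY_r)-\zeta(r,\pi_jY_r^n)\big)\mathcal R_n(r,Y_r,Z)\big]dr\Big|\le C_\zeta\,\sigma_n.
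$$

Such functions $\zeta$ are dense in $L^2(\mathfrak m)$. Hence $\bar{\mathcal R}_n\to0$ weakly.

**Step 4: Strong convergence.** Since $Y$ is exact, the functional $\chi\mapsto\int_s^t\mathbb E[f(Y_t)\chi(r,Y_r)]\,dr$ is bounded on $L^2(\mathfrak m)$. Multiplying (10) by $f(Y_t)$ and applying Step 3 gives

$$
\mathbb E[f(Y_t)f_s^n(Y_s^n)]\to\mathbb Ef(Y_t)^2.
$$

The truncated flow transports the truncated marginals, so also

$$
\mathbb Ef_s^n(Y_s^n)^2=\mathbb Ef(X_t^n)^2\to\mathbb Ef(Y_t)^2.
$$

Expanding the square of the difference, we conclude that

$$
f_s^n(Y_s^n)\to f(Y_t)\quad\text{in }L^2.\tag{11}
$$

Average (11) over $Z$. The functions $x\mapsto\mathbb Ef_s^n(\pi_n(x+\sigma_nZ))$, which do not depend on $Y$, converge in $L^2(\mu_s)$. Their limit $\phi_i$ satisfies $\phi_i(Y_s)=\tanh (Y_t)_i$ almost surely. Define

$$
\Phi_{s,t}=\sum_i\operatorname{artanh}(\phi_i)\,e_i
$$

where this expression is an element of $\mathcal H$, and set $\Phi_{s,t}=0$ elsewhere. Then every exact solution on $[s,t]$ satisfies $Y_t=\Phi_{s,t}(Y_s)$, and so $(\Phi_{s,t})_\#\mu_s=\mu_t$.

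Since $s$ and $t$ were arbitrary, this determines all finite-dimensional distributions at positive times. Continuity of paths handles time zero, and (b) follows.

**Step 5: Regular solutions.** Let $Y$ be a solution on $[s,t]$ with marginals $\nu_r\le M\mu_r$, where $M>1$. By the chain rule, $(\nu_r)$ solves the continuity equation for $v$. So does the curve of probability measures $(M\mu_r-\nu_r)/(M-1)$. Let $\eta'$ be the law of a solution with the latter marginals, given by Theorem A.1. Then

$$
M^{-1}\operatorname{Law}(Y)+(1-M^{-1})\eta'
$$

is the law of an exact solution. It is therefore concentrated on paths with $y_t=\Phi_{s,t}(y_s)$, and so is $\operatorname{Law}(Y)$. This proves (c).

Finally, under (S), (11) says that each coordinate of $\Phi^n_{s,t}(\pi_nY_s)$ converges in probability to that of $Y_t$. The tail $\|(I-\pi_j)\Phi^n_{s,t}(\pi_nY_s)\|$ has the law of $\|(I-\pi_j)\pi_nX_t\|$. The latter is at most $\|(I-\pi_j)X_t\|$, which tends to zero as $j\to\infty$. This proves (d). ∎

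*Proof of Lemma B.1.* We use the Girsanov argument of Bismut (1981). Set

$$
u_r^k=G(r)^{-1}\Big[\frac kt+F(r,X_r)-F\Big(r,X_r+\frac rtk\Big)\Big],\qquad M(k)=\exp\Big(-\int_0^tu^k_r\cdot dW_r-\frac12\int_0^t|u_r^k|^2dr\Big).
$$

The process $u^k$ is bounded in $\mathcal H_Q$. Under $M(k)\,d\mathbf P$, the process $X_r+rk/t$ solves the original SDE with initial law $\mathbf P_0$, driven by the $Q$-Wiener process $W+\int u^k\,dr$. The drift is Lipschitz, so uniqueness in law gives

$$
\mathbb E[\phi(X_t)M(k)]=\mathbb E\,\phi(X_t-k).\tag{12}
$$

Put $J_r=t^{-1}G(r)^{-1}(I-rDF(r,X_r))$ and

$$
S_k^t=-\int_0^tJ_rk\cdot dW_r,\qquad \Gamma_k^t=-\int_0^t|J_rk|^2dr+\sum_{i,j}k_ik_jN_t^{ij},
$$

where

$$
N_t^{ij}=\int_0^t\frac{r^2}{t^2}\,G(r)^{-1}D^2F(r,X_r)[e_i,e_j]\cdot dW_r.
$$

Taylor's formula, dominated convergence and the Burkholder–Davis–Gundy inequality give

$$
\log M(\theta k)=\theta S_k^t+\tfrac12\theta^2\Gamma_k^t+o(\theta^2)\quad\text{in every }L^p,\ p<\infty.
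$$

The moments of $M(\theta k)$ are bounded for $|\theta|\le1$. Hence, in $L^1$,

$$
M(\theta k)=1+\theta S_k^t+\tfrac12\theta^2\big((S_k^t)^2+\Gamma_k^t\big)+o(\theta^2).
$$

Expanding (12) now proves (7).

The quadratic variation of $S^t_k$ is at most $C|k|^2/t$, which gives the sub-Gaussian bound. Since $|D^2F[e_i,e_j]|^2\le C\lambda_i\lambda_j$, the array $N_t$ is the endpoint of an $\ell^2(\mathbf N^2)$-valued martingale with total quadratic variation at most $C(\operatorname{Tr}Q)^2$. The function $(1+\|\cdot\|_{\ell^2}^2)^{1/2}$ has bounded first and second derivatives. By Itô's formula, $\|N_t\|_{\ell^2}$ is therefore at most a constant plus a real martingale with bounded quadratic variation. So it has all exponential moments, uniformly in $t$.

Take $\Theta_t=C/t+\|N_t\|_{\ell^2}$. Continuity in $t$ follows from the Itô isometry. ∎

*Proof of Lemma B.2.* Under (S), $V_r=W_r/(2r)$, and (1) reads $Dv_r^n=I/(2r)-2\operatorname{Cov}^y(\pi_nV_r)$. This gives (9), and Appendix A.2 gives the flow.

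Under (N), let $\gamma$ be the density of $\mathcal N(0,\sigma_n^2I)$ on $\mathbf R^n$. The density of $X_r^n$ is $p_r^n(y)=\mathbb E\,\gamma(y-\pi_nX_r)$. For a random variable $\xi$ determined by $(X_0,W)$,

$$
\mathbb E^y\xi=\mathbb E[\xi\,\gamma(y-\pi_nX_r)]/p_r^n(y).
$$

Hence $v^n$ and $Dv^n$ are continuous in $(r,y)$. Uniformly on $[s,t]$, Lemma B.1 gives $\mathbb Ee^{c_n|\pi_nV_r|^2}\le2$, and tightness gives $p_r^n(y)\ge c_ne^{-C_n|y|^2}$. By Jensen's inequality,

$$
e^{c_n|v_r^n(y)|^2}\le2\|\gamma\|_\infty/p_r^n(y),
$$

so $v^n$ has linear growth. Applying (8) to $f*\gamma$ shows that $p^n$ solves the continuity equation for $v^n$. Theorem A.2 now gives the flow.

For (9), we adapt the formula of Brascamp and Lieb (1976) for the Hessian of a marginal. Put $k=A(r)h$, $S=S_k^r$, $\Gamma=\Gamma_k^r$ and $F_h=h\cdot F(r,\cdot)$, with functions on $\mathcal H$ evaluated at $X_r$. Then $h\cdot\pi_nV_r=F_h-\frac12S$.

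Let $\partial$ denote the derivative in $y$ along $\pi_nk=A_nh$. Apply (7) to $x\mapsto\gamma(y-\pi_nx)$ and to its product with $F_h$. This gives

$$
\partial p_r^n=p_r^n\,\mathbb E^yS,\qquad \partial^2p_r^n=p_r^n\,\mathbb E^y[S^2+\Gamma],\qquad \partial(p_r^n\,\mathbb E^yF_h)=p_r^n\,\mathbb E^y[\partial_kF_h+F_hS].
$$

Therefore

$$
h\cdot Dv_r^nA_nh=\mathbb E^y\partial_kF_h+\operatorname{Cov}^y(F_h,S)-\tfrac12\operatorname{Var}^yS-\tfrac12\mathbb E^y\Gamma.
$$

Adding $\operatorname{Var}^y(F_h-\frac12S)$ cancels the covariance and leaves

$$
\mathbb E^y\partial_kF_h+\operatorname{Var}^yF_h-\tfrac14\operatorname{Var}^yS-\tfrac12\mathbb E^y\Gamma\ \le\ C(1+\mathbb E^y\Theta_r)|h|^2.\qquad∎
$$

## C Proof of Theorem 3.2

Throughout, $X_r=X_0+W_r$ for all $r\ge0$, and $X^n=\pi_nX$.

*Proof of (a).* The pair $(\Psi_s^n(Y_T),\pi_nY_T)$ has the law of $(\pi_nY_s,\Phi^n_{s,T}(\pi_nY_s))$. By Theorem 3.1(d), the latter converges in probability to $(Y_s,Y_T)$. Since $\pi_nY_T\to Y_T$, convergence in law follows.

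Suppose $Y_s=\Psi_s(Y_T)$. Given $\beta>0$, choose a continuous $\Psi'$ with $\mathbb E[1\wedge\|\Psi'(Y_T)-Y_s\|]\le\beta$. Testing the convergence in law against $(x,y)\mapsto1\wedge\|x-\Psi'(y)\|$ gives

$$
\limsup_n\mathbb E[1\wedge\|\Psi_s^n(Y_T)-Y_s\|]\le2\beta.
$$

Conversely, a subsequential limit in probability has the form $\Psi'(Y_T)$ with $\Psi'$ Borel. Then $(\Psi'(Y_T),Y_T)$ has the law of $(Y_s,Y_T)$, so $Y_s=\Psi'(Y_T)$ almost surely. ∎

*Proof of (b).* Fix $0<s<T$ and $f(x)=\tanh x_i$. Put

$$
\Xi=f(Y_s)-\mathbb E[f(Y_s)\mid Y_T].
$$

By continuity of paths, it suffices to prove $\Xi=0$ for all such $s$ and $i$. Write $\bar\kappa_r=1+\kappa_n(r)$. By (3), we may restrict $n$ to a subsequence along which

$$
\int_s^{T+1}\mathbb E\,\bar\kappa_r^{3/2}\,dr\le C.\tag{13}
$$

Let $\varepsilon\in(0,1)$. Choose $\tilde f\in C_c^\infty(\mathbf R^n)$ with $|\tilde f|\le1$ and $\mathbb E|\tilde f-f|(X^n_{s+\varepsilon})\le1/n$. Suppressing $n$ and $\varepsilon$ from the notation, define

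$$
f_r=\tilde f\circ(\Phi^n_{s+\varepsilon,r})^{-1}\quad(r\ge s+\varepsilon),\qquad u_r=P_\varepsilon f_{r+\varepsilon}\quad(s\le r\le T).
$$

The functions $f_r$ are smooth and compactly supported, and $\partial_rf_r+v_r^n\cdot\nabla f_r=0$. Also,

$$
|\nabla u_r|\le\varepsilon^{-1/2},\qquad \mathbb E|u_s-f|(X_s^n)\le1/n+\sqrt\varepsilon.
$$

The derivative of $u_r(\pi_nY_r)$ is $c_r(\pi_nY_r)+\mathcal R_r(Y_r)$, where

$$
c_r=\partial_ru_r+v_r^n\cdot\nabla u_r,\qquad \mathcal R_r(x)=\big(\pi_nv_r(x)-v_r^n(\pi_nx)\big)\cdot\nabla u_r(\pi_nx).
$$

The term $\mathcal R$ has conditional mean zero given $(r,\pi_nx)$. Moreover, $\mathbb E\,\mathcal R_r(X_r)^2\le\mathbb E\kappa_n(r)/(4r^2\varepsilon)$, so $\|\mathcal R\|_{L^2(\mathfrak m)}\le C\varepsilon^{-1/2}$.

The term $c$ is a commutator. It is controlled by the next lemma, which is proved below.

**Lemma C.1.** *(i) For every bounded Borel $\zeta$ on $[s,T]\times\mathbf R^n$,*

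$$
\Big|\int\zeta c\,d\mathfrak m\Big|\le C\big(\|\zeta\|_{L^3(\mathfrak m)}+\sqrt\varepsilon\,\|\zeta\|_\infty\big),
$$

*with $C$ independent of $n$ and $\varepsilon$.*

*(ii) For fixed $\zeta\in C_c^\infty((s,T)\times\mathbf R^j)$, the integral $\int\zeta c\,d\mathfrak m$ tends to zero as $\varepsilon\to0$, uniformly in $n\ge\max(i,j)$.*

Let $\psi(r,x)$ be a Borel version of $\mathbb E[\Xi\mid Y_r=x]$. Let $\psi^n$ be its conditional expectation under $\mathfrak m$ given $(r,\pi_nx)$. Both are bounded by $2$, and $\psi^n\to\psi$ in $L^2(\mathfrak m)$ by martingale convergence. Since $\Xi$ is orthogonal to functions of $Y_T$,

$$
-\mathbb E[\Xi\,u_s(\pi_nY_s)]=\int\psi^nc\,d\mathfrak m+\int(\psi-\psi^n)\mathcal R\,d\mathfrak m.
$$

Given $\beta>0$, choose $\zeta$ as in (ii) with $\|\psi-\zeta\|_{L^3(\mathfrak m)}\le\beta$. Then $\|\psi^n-\zeta\|_{L^3(\mathfrak m)}\le\beta$ for $n\ge j$. Applying (i) to $\psi^n-\zeta$ gives

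$$
\mathbb E\,\Xi^2=\mathbb E[\Xi f(Y_s)]\le\frac2n+C\beta+C_\zeta\sqrt\varepsilon+\Big|\int\zeta c\,d\mathfrak m\Big|+\frac C{\sqrt\varepsilon}\|\psi-\psi^n\|_{L^2(\mathfrak m)}.
$$

Let $n\to\infty$, then $\varepsilon\to0$, and then $\beta\to0$. We obtain $\Xi=0$. ∎

*Proof of Lemma C.1.* (i) We adapt the semigroup interpolation of Ambrosio and Trevisan (2014) to the moving density $p_\tau$ of $X^n_\tau$. In this part, write $v$ for $v^n$.

Fix $r\in[s,T]$ and $\zeta\in C_c^\infty(\mathbf R^n)$, and put $r'=r+\varepsilon$. For $\tau\in[r,r']$, define

$$
w_\tau=P_{r'-\tau}f_{r'},\qquad a_\tau=P_{r'-\tau}(\partial_{r'}f_{r'})+v_\tau\cdot\nabla w_\tau,\qquad \zeta_\tau=\frac{P_{\tau-r}(\zeta p_r)}{p_\tau}.
$$

Then $a_r=c_r$ and $a_{r'}=0$. By (5) and the symmetry of $Dv$,

$$
(\partial_\tau+\tfrac12\Delta)a=(\Delta v+Dv\,\nabla\log p)\cdot\nabla w+\operatorname{Tr}(Dv\,\nabla^2w)=p^{-1}\operatorname{div}(p\,Dv\,\nabla w).
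$$

The product $\zeta_\tau p_\tau$ solves the heat equation. Differentiating $\int a_\tau\zeta_\tau p_\tau$ and integrating by parts therefore gives

$$
\int\zeta c_r\,p_r\,dy=\int_r^{r'}\!\!\int\nabla\zeta_\tau\cdot Dv_\tau\nabla w_\tau\;p_\tau\,dy\,d\tau.\tag{14}
$$

Boundary terms vanish because $w_\tau$, $a_\tau$ and $\zeta_\tau p_\tau$ are Schwartz functions, $\zeta_\tau$ is bounded, and $v$ and its derivatives grow polynomially.

Put $\theta=\tau-r$. We have $|\nabla w_\tau|\le(\varepsilon-\theta)^{-1/2}$, and (1) gives $\|Dv_\tau(X_\tau^n)\|_{\rm op}\le C\bar\kappa_\tau$. For the remaining factor, note that $\zeta_\tau(y)=\mathbb E[\zeta(X_r^n)\mid X_\tau^n=y]$, so

$$
\nabla\zeta_\tau(y)=\theta^{-1}\operatorname{Cov}\big(\zeta(X_r^n),X_r^n\mid X_\tau^n=y\big).
$$

Given $(X_0^n,X_\tau^n)$, the vector $X_r^n$ is Gaussian with mean $(rX_\tau^n+\theta X_0^n)/\tau$ and covariance $(r\theta/\tau)I$. Hence

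$$
\operatorname{Cov}(X_r^n\mid X_\tau^n)\preceq(\theta+\theta^2\bar\kappa_\tau/s^2)I.
$$

By Cauchy–Schwarz,

$$
|\nabla\zeta_\tau(X_\tau^n)|\le\mathbb E[\zeta(X_r^n)^2\mid X_\tau^n]^{1/2}\big(\theta^{-1/2}+\bar\kappa_\tau^{1/2}/s\big).
$$

Inserting these bounds in (14) and using Hölder's inequality yields

$$
\Big|\int\zeta c_r\,p_r\,dy\Big|\le C\int_0^\varepsilon\Big(\frac{\|\zeta\|_{L^3(p_r)}\|\bar\kappa_{r+\theta}\|_{L^{3/2}}}{\sqrt\theta}+\|\zeta\|_\infty\,\mathbb E\bar\kappa_{r+\theta}^{3/2}\Big)\frac{d\theta}{\sqrt{\varepsilon-\theta}}.
$$

Since $c_r$ is bounded, this extends to bounded Borel $\zeta$ by approximation. Apply it to $\zeta(r,\cdot)$, integrate in $r$, and use Hölder's inequality and (13). The two remaining integrals in $\theta$ equal $\pi$ and $2\sqrt\varepsilon$. This proves (i).

(ii) Put

$$
\xi_r=\partial_r\zeta(r,\pi_jX_r)+\pi_jv_r(X_r)\cdot\nabla\zeta(r,\pi_jX_r),
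$$

extended by zero outside $(s,T)$. This process lies in $L^1(dr\otimes\mathbf P)$ and depends on neither $n$ nor $\varepsilon$. Test the continuity equation against $\zeta u$ and use the Markov property to get

$$
\int\zeta c\,d\mathfrak m=-\int\mathbb E[u_r(X_r^n)\,\xi_r]\,dr=-\int\mathbb E[f_{r+\varepsilon}(X^n_{r+\varepsilon})\,\xi_r]\,dr.
$$

For small $\varepsilon$, the function $\zeta$ vanishes at times $r\le s+\varepsilon$. Testing against $\zeta f_r$ and shifting time then gives $\int\mathbb E[f_{r+\varepsilon}(X^n_{r+\varepsilon})\,\xi_{r+\varepsilon}]\,dr=0$. Since $|f_r|\le1$,

$$
\Big|\int\zeta c\,d\mathfrak m\Big|\le\int\mathbb E|\xi_{r+\varepsilon}-\xi_r|\,dr.
$$

The right-hand side tends to zero by continuity of translations in $L^1$. ∎

## D Details of the Examples

We again use the normal form $X_r=X_0+W_r$.

### D.1 Proof of Proposition 4.1

The computation is a martingale form of the dissipation of relative Fisher information; compare Eldan (2013) and Wibisono (2025).

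Fix $s>0$ and $t>2s$, and let $\mathsf H$ be the relative entropy in the hypothesis. Let $p_r$ and $q_r$ be the heat flows of $(\pi_n)_\#\mathbf P_0$ and $(\pi_n)_\#\nu$. Convolution preserves log-concavity, so (1) gives

$$
-I/r\preceq\nabla^2\log q_r\preceq0.
$$

Put $z_r=\nabla\log(p_r/q_r)$ and $\mathcal I(r)=\mathbb E|z_r(X_r^n)|^2$. Data processing and (6) give $\int_s^\infty\mathcal I\le2\mathsf H$. Choose $t'\in[s,2s]$ and $t''\in[t,t+1]$ with $\mathcal I(t')\le2\mathsf H/s$ and $\mathcal I(t'')\le2\mathsf H$.

Along the reversed diffusion from $t''$ to $t'$, with time variable $\tau=t''-r$, Itô's formula and (5) give

$$
dz=Dz\,d\bar W-\nabla^2\log q\;z\,d\tau.
$$

The stochastic integral is square integrable, because the conditional covariance in (1) has Hilbert–Schmidt norm at most $\mathbb E[|\pi_nW_r|^2\mid X_r^n]$. By the Itô isometry and Cauchy–Schwarz,

$$
\int_{2s}^t\mathbb E\|Dz_r(X_r^n)\|_{\rm HS}^2\,dr\le3\Big(\mathcal I(t')+\mathcal I(t'')+\frac{t+1}{s^2}\int_s^\infty\mathcal I\Big)\le C\,\mathsf H.
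$$

Finally, (1) and $\nabla^2\log q_r\preceq0$ give $\kappa_n(r)\le r+r^2\|Dz_r(X_r^n)\|_{\rm HS}$. Hence $\sup_n\int_{2s}^t\mathbb E\kappa_n(r)^2\,dr<\infty$, which implies (3). ∎

### D.2 Proof of Theorem 3.3

**The threshold.** Let $\nu_r^\pm=\nu^\pm*\mathcal N(0,rQ)$, with $\nu^\pm$ as in (4). A Gaussian integral shows that $\nu_r^\pm$ is the product of the measures

$$
\Big(1\pm\epsilon_i(r)\sin\frac{\omega_ix_i}{1+r}\Big)\mathcal N(0,1+r)(dx_i),
$$

where

$$
\epsilon_i(r)^2=e^{-\omega_i^2r/(1+r)}=w_i^{\theta(r)},\qquad \theta(r)=\frac{r(1+t_*)}{t_*(1+r)}.
$$

The Hellinger affinity of the two $i$-th factors is

$$
a_i(r)=\int\Big(1-\epsilon_i(r)^2\sin^2\frac{\omega_ix}{1+r}\Big)^{1/2}\mathcal N(0,1+r)(dx).
$$

From $1-u\le\sqrt{1-u}\le1-u/2$ on $[0,1]$, we get

$$
1-\epsilon_i(r)^2\le a_i(r)\le1-\tfrac14\epsilon_i(r)^2\big(1-e^{-2\omega_i^2/(1+r)}\big).
$$

The affinity of two product measures is the product of the affinities, and it vanishes exactly when the measures are mutually singular (Kakutani, 1948).

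For $0\le r<t_*$ we have $\theta(r)<1$, so $\sum_i\epsilon_i(r)^2=\infty$ and $\nu_r^+\perp\nu_r^-$. At $r=t_*$ the affinity $a$ is at least $1-\sum_iw_i$. Hence, for $c$ small enough,

$$
d_{\rm TV}(\nu^+_{t_*},\nu^-_{t_*})\le\sqrt{1-a^2}\le\Big(2\sum_iw_i\Big)^{1/2}\le\delta.
$$

**Compact support.** Since $\nu^+\perp\nu^-$, inner regularity gives disjoint compact sets $K_\pm$ with $\nu^\pm(K_\pm)\ge1-\delta/2$. Put

$$
\mu^\pm=\nu^\pm(\,\cdot\mid K_\pm),\qquad \mathbf P_0=\tfrac12(\mu^++\mu^-),\qquad \mu_r^\pm=\mu^\pm*\mathcal N(0,rQ).
$$

Then $\mu_r^\pm\ll\nu_r^\pm$ and $d_{\rm TV}(\mu_r^\pm,\nu_r^\pm)\le\delta/2$. Consequently,

$$
\mu_r^+\perp\mu_r^-\quad(r<t_*),\qquad d_{\rm TV}(\mu^+_{t_*},\mu^-_{t_*})\le2\delta.\tag{15}
$$

**Branching.** Let $\iota\in\{+,-\}$ be the label of the component from which $X_0$ is drawn. For $0<r<t_*$, (15) makes $\iota$ a function of $X_r$, so $\mathbb E[W_r\mid X_r]=\mathbb E[W_r\mid X_r,\iota]$. Thus $v_r$ agrees $\mu_r^\pm$-almost everywhere with the velocity for the data $\mu^\pm$.

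It follows that the equal mixture of the exact solutions for $\mu^+$ and $\mu^-$ is an exact solution for $\mathbf P_0$ on $[0,t_*]$. By Theorem 3.1(b), it has the law of $Y$ on that interval. Hence

$$
\operatorname{Law}(Y_{t_*}\mid Y_0\in K_\pm)=\mu^\pm_{t_*}.
$$

By Theorem 3.1(c), $Y_T$ is a function of $Y_{t_*}$. Any guess of the label from $Y_T$ is therefore correct with probability at most

$$
\tfrac12+\tfrac12d_{\rm TV}(\mu^+_{t_*},\mu^-_{t_*})\le\tfrac12+\delta.
$$

For $s<t_*$, the label is a function of $Y_s$ by (15). So $Y_s$ cannot be a function of $Y_T$.

**The exponent 1.** The branching argument applies equally to the data $\frac12(\nu^++\nu^-)$. We show that these data satisfy (3) with exponent $1$. For $r\in[s,t]$, decompose the posterior covariance by conditioning on $\iota$.

Given $\iota$ and $X_r^n$, the coordinates of $X_0^n$ are independent. Each has density at most $2/(1-\epsilon_1(s))$ with respect to a Gaussian of variance at most one. So the within-label covariance has operator norm at most $2/(1-\epsilon_1(s))$.

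Let $p_r^\pm$ be the projected densities of $\nu_r^\pm$, and let $p_r$ be their average. By (1), the between-label covariance has expected trace

$$
\frac{r^2}2\sum_\pm\int|\nabla\log(p_r^\pm/p_r)|^2\,p_r^\pm\,dy.
$$

Since $\mathrm{KL}(p_s^\pm\|p_s)\le\log2$, the bound (6) yields

$$
\sup_n\int_s^t\mathbb E\,\kappa_n(r)\,dr\le\frac{2t}{1-\epsilon_1(s)}+2t^2\log2<\infty.\qquad∎
$$
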